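\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{te}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{How Far the Safeguards of the Distributed Spectral Gradient Method Can Be Relaxed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distributed Spectral Gradient method (DSG) of Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c is a gradient tracking method in which each node computes a spectral-like step-size and keeps it in a safeguarding interval $[\dmin,\dmax]$. We study how large this interval can be, for $\mu$-strongly convex, $L$-smooth costs and positive semi-definite weights with spectral gap $\gamma$. DSG converges R-linearly for every $\dmin>0$ if $\dmax\le\gamma/(16L)$. We show that this order is optimal for the spectral rule itself: for small $\gamma$ and large $\dmax/\dmin$, DSG diverges from suitable initial data on a quadratic problem with $\dmax=O(\gamma/L)$, although every constant step-size below $1/(2L)$ converges. We also consider arbitrary step-sizes within the safeguards. For $\dmax\le1/(12L)$, the largest relative width $1-\dmin/\dmax$ that guarantees convergence is, up to absolute constants, $\min\{1,\,(\mu/L)^{1/4}+(\gamma/(L\dmax))^{1/2}\}$.
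\end{abstract}

\section{Introduction}

Let $n$ nodes of a connected network hold costs $f_i:\mathbb R^d\to\mathbb R$ and cooperate to minimize
\begin{equation}\label{objective}
f(y)=\sum_{i=1}^n f_i(y).
\end{equation}
Gradient tracking \cite{xu,qu,diging} solves \eqref{objective} exactly with a constant step-size. The DSG method \cite{dsg} replaces this constant by local step-sizes of Barzilai--Borwein type \cite{bb}, corrected by a term that involves the neighbours and restricted to an interval $[\dmin,\dmax]$.

Let $\mu$ and $L$ bound the curvature of the costs, and let $\gamma$ be the spectral gap of the weight matrix. The convergence proof in \cite{dsg} uses only the safeguards, and it requires at least
\begin{equation}\label{old}
\frac{\dmax}{\dmin}<1+\frac{\mu}{L}\qquad\mbox{and}\qquad\dmax<\frac{\gamma}{\mu+L}.
\end{equation}
The simulations reported there suggest that both conditions are unnecessary: DSG converged with $\dmin=10^{-8}$ and $\dmax$ up to $100/L$, beyond the range of stable constant step-sizes. Malaspina, Jakoveti\'c and Kreji\'c \cite{mjk} extend the theorem to time-varying directed networks. Their proof keeps the first condition in \eqref{old}. They raise the question of how much the step-sizes may differ, and their experiments again suggest that no restriction is needed.

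Other work on unequal step-sizes also gives sufficient conditions. For time-invariant steps and an adapt-then-combine variant, \cite{uncoord} allows a ratio $1+O(\gamma\mu/L)$. The method in \cite{frost} needs no bound on the ratio when the largest step is below a network-dependent level. Barzilai--Borwein steps are combined with inner consensus loops in \cite{gao,hu}, and further adaptive rules are analysed in \cite{adgt,wang}. Exact worst-case rates are available for a single constant step-size \cite{tian}. We are not aware of earlier results that show either condition in \eqref{old} to be necessary in any form.

The aim of this paper is to find the correct form of both conditions, up to absolute constants. We assume throughout that the weight matrix is positive semi-definite, as it is in the experiments of \cite{dsg}. There are two results.

\emph{With wide safeguards, the spectral rule itself needs $\dmax=O(\gamma/L)$.} For all small $\gamma$ and all sufficiently large $\dmax/\dmin$ we construct a quadratic problem and initial data for which DSG diverges with $\dmax\le C\gamma/L$ (Theorem~\ref{rule}). The number of nodes and the condition number are absolute constants. Conversely, $\dmax\le\gamma/(16L)$ is always safe (Theorem~\ref{main}). A constant step-size is safe up to $1/(2L)$, so in the worst case the spectral rule shrinks the admissible range by a factor of order $\gamma$.

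\emph{For arbitrary step-sizes, the two conditions in \eqref{old} merge into one.} If $\dmax\le1/(12L)$ and
\[
1-\frac{\dmin}{\dmax}<\frac1{80}\max\Big\{\Big(\frac\mu L\Big)^{1/4},\Big(\frac{\gamma}{L\dmax}\Big)^{1/2}\Big\},
\]
then every choice of step-sizes within the safeguards gives R-linear convergence (Theorem~\ref{main}). In particular, the ratio $1+(\mu/L)^{1/4}/80$ is admissible with a value of $\dmax$ that does not depend on the network. If $1/80$ is replaced by a large constant, the statement fails, even for a periodic step-size common to all nodes (Theorem~\ref{periodic}). Hence no analysis that uses only the safeguards can improve more than the constants.

The convergence proof uses Zames--Falb multipliers \cite{zf,wb}. The use of such inequalities in optimization goes back to \cite{lrp}; see \cite{svl,tian} for related analyses of distributed methods. Our contribution there is the particular multiplier. The periodic example is an instance of parametric resonance, which variable steps are known to cause in numerical integration \cite{skeel,piche}.

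Section 2 contains the assumptions and tools, and Section 3 recalls the method. Convergence is proved in Section 4. Section 5 presents the two divergence examples, and Section 6 concludes.

\section{Model and preliminaries}

Subsection 2.1 fixes the assumptions and parameters. Subsection 2.2 collects the frequency domain facts that we use.

\subsection{Optimization and network models}

\noindent{\bf Assumption A1.} Each $f_i$ is twice continuously differentiable and $\mu I\preceq\nabla^2f_i\preceq LI$ on $\mathbb R^d$, where $0<\mu\le L$.

\noindent{\bf Assumption A2.} The network is undirected and connected. The matrix $W\in\mathbb R^{n\times n}$ is symmetric and stochastic with a positive diagonal, and its positive off-diagonal entries correspond to the links.

\noindent{\bf Assumption A3.} $W$ is positive semi-definite.

\medskip
A1 and A2 are the assumptions of \cite{dsg}. A3 holds, for instance, if all $w_{ii}\ge1/2$. The eigenvalues of $W$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. Given safeguards $0<\dmin\le\dmax$, put
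\[
\gamma=1-\lambda_2,\quad\kappa=\frac L\mu,\quad\alpha=L\dmax,\quad m=\mu\dmax,\quad\eps=1-\frac{\dmin}{\dmax},
\]
\[
\Xi=\max\{\kappa^{-1/4},(\gamma/\alpha)^{1/2}\}.
\]
Let $J=\1\1^T/n$. We also write $W$ and $J$ for $W\otimes I$ and $J\otimes I$. Let $y^*$ minimize \eqref{objective}, $x^*=\1\otimes y^*$, $F(x)=\sum_if_i(x_i)$, and
\[
\Phi(e)=\dmax\big(F(x^*+e)-F(x^*)-\nabla F(x^*)^Te\big).
\]
Then $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $mI\preceq\nabla^2\Phi\preceq\alpha I$.

\subsection{Multipliers}

For a real vector sequence $a=\{a^k\}_{k\in\mathbb Z}$ let $\|a\|_2^2=\sum_k\|a^k\|^2$. If $a\in\ell^2$, let $\hat a(t)=\sum_ka^kz^{-k}$, where $z=\exp(\ii t)$. By conjugate symmetry it is enough to consider $t\in(0,\pi]$. An eigenvalue $\nu$ of $I-W$ lies in $\{0\}\cup[\gamma,1]$. Define $p_0=z-1$, $\omega=|p_0|=2\sin(t/2)$ and
\begin{equation}\label{p}
p=p_0+\nu=z^{1/2}\big(\nu\cos\tfrac t2+\ii(2-\nu)\sin\tfrac t2\big)=|p|\,z^{1/2}\exp(\ii\varphi),
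\end{equation}
with $\varphi\in(0,\pi/2]$. It follows that
\begin{equation}\label{pb}
|p|\ge\nu,\qquad|p|\ge|p|\sin\varphi=(1-\nu/2)\,\omega\ge\omega/2 .
\end{equation}

A \emph{multiplier} is a function $M(t)=\sum_{l\ne0}c_l(1-z^{-l})$ with summable coefficients $c_l\ge0$. Equivalently,
\begin{equation}\label{mult}
M(t)=\sum_{l\ge1}\big(c_l'(1-\cos lt)+\ii c_l''\sin lt\big),\qquad|c_l''|\le c_l',\quad\sum_lc_l'<\infty.
\end{equation}
The next lemma is a form of the Zames--Falb inequality \cite{zf,wb}.

\begin{lemma}\label{zflemma}
Let $e\in\ell^2$, $g^k=\nabla\Phi(e^k)$, and let $M$ be a multiplier. Then
\begin{equation}\label{zfineq}
\int_0^\pi\Big[\re(M\,\hat g^*\hat e)-\frac{\re M}2\Big(m\|\hat e\|^2+\frac{\|\hat g\|^2}\alpha\Big)\Big]dt\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The quantity $\Phi(e^{k-l})-\Phi(e^k)+\langle g^k,e^k-e^{k-l}\rangle$ is at least $m\|e^k-e^{k-l}\|^2/2$ by strong convexity. It is at least $\|g^k-g^{k-l}\|^2/(2\alpha)$ by convexity and smoothness. Average the two bounds and sum over $k$, so that the values of $\Phi$ cancel. Parseval's identity and $|1-z^{-l}|^2=2\re(1-z^{-l})$ give \eqref{zfineq} for $M=1-z^{-l}$. Now take nonnegative combinations.
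\end{proof}

\section{The method}

\subsection{The algorithm}

Given $x^0$ and $u^0=\nabla F(x^0)$, the iteration is
\begin{equation}\label{gt}
x^{k+1}=Wx^k-D_ku^k,\qquad u^{k+1}=Wu^k+\nabla F(x^{k+1})-\nabla F(x^k),
\end{equation}
where $D_k=\mathrm{diag}(d_1^kI,\dots,d_n^kI)$ and $d_i^k\in[\dmin,\dmax]$. DSG takes $d_i^k=1/\sigma_i^k$, with given initial values $\sigma_i^0$ and
\begin{equation}\label{dsg}
\sigma_i^{k+1}=\mathcal P_{[1/\dmax,\,1/\dmin]}\left\{\frac{(s_i^k)^Ty_i^k}{\|s_i^k\|^2}+\sigma_i^k\,\frac{(s_i^k)^T\big((I-W)s^k\big)_i}{\|s_i^k\|^2}\right\}.
\end{equation}
Here $s^k=x^{k+1}-x^k$, $y_i^k=\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)$, and $\mathcal P$ is the projection onto the interval. If $s_i^k=0$, any value in the interval may be used.

Rule \eqref{dsg} is the safeguarded solution of the least squares problem that defines the method in \cite[Section 3.2]{dsg}, and it is stated in this form in \cite[Section 2]{mjk}. The formula displayed in the January 2019 version of \cite{dsg} has $y_j$ in place of $s_j$ and lacks the factor $\sigma_i^k$. We regard this as a misprint, since for identical nodes started at a common point that formula returns $\mathcal P\{1\}$ whatever the curvature. Only Theorem~\ref{rule} and its corollary depend on the form of the rule.

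\subsection{Error recursion and constant step-sizes}

Put $e^k=x^k-x^*$, $v^k=\dmax u^k$, $g^k=\nabla\Phi(e^k)$ and $\Theta_k=D_k/\dmax$. Then $\|I-\Theta_k\|\le\eps$ and
\begin{equation}\label{err}
e^{k+1}=We^k-\Theta_kv^k,\qquad v^{k+1}=Wv^k+g^{k+1}-g^k,\qquad Jv^k=Jg^k .
\end{equation}
We consider \eqref{err} from any state with $Jv^0=Jg^0$; the recursion preserves this identity. For the costs $f_i(y)=h_i\|y\|^2/2+c_i^Ty$, every such state is the initial state of \eqref{gt} for a suitable choice of linear terms. Indeed, take
\begin{equation}\label{lin}
c_i=(v_i^0-g_i^0)/\dmax .
\end{equation}
Then $\sum_ic_i=0$, so $y^*=0$ and $u^0=\nabla F(x^0)$.

Let $E_k^2=\|e^k\|^2+\|v^k\|^2$. To prove R-linear convergence it suffices to show that
\begin{equation}\label{sum}
\sum_{k\ge0}E_k^2\le CE_0^2,
\end{equation}
where, here and in Section 4, $C$ denotes constants independent of the initial state and of the step-size sequence. Indeed, restarting at time $k$ shows that the tails $T_k=\sum_{j\ge k}E_j^2$ satisfy $T_k\le C(T_k-T_{k+1})$, so they decay geometrically.

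We will use the sequence
\begin{equation}\label{b}
b^k=v^k-W^k(v^0-g^0),\qquad k\ge0 .
\end{equation}
Extend $e,g,v,b$ by zero to $k<0$. Then $b^{k+1}-Wb^k=g^{k+1}-g^k$ for all $k\in\mathbb Z$. Also $\|b-v\|_2\le CE_0$, because $J(v^0-g^0)=0$.

Bounds on a constant step-size that do not involve $\gamma$ are known, see e.g.\ \cite{arys}. We prove the version that we need by the classical circle criterion argument.

\begin{lemma}\label{const}
Let A1--A3 hold, $\alpha<1/2$, and $\Theta_k=I$ for all $k$. Then \eqref{sum} holds.
\end{lemma}

\begin{proof}
Let $G_K^2=\sum_{k\le K}\|g^k\|^2$. From $Je^{k+1}=Je^k-Jg^k$ we get
\[
\sum_{k\le K}\langle Jg^k,Je^k\rangle\le\tfrac12E_0^2+\tfrac12\sum_{k\le K}\|Jg^k\|^2 .
\]
By \eqref{err} and \eqref{b}, up to a sequence of $\ell^2$ norm at most $CE_0$, the sequence $-(I-J)e$ is the response to $(I-J)g$ of the causal stable filter with symbols $p_0/p^2$, $\nu>0$. Since $\omega\le2$,
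\[
\re\frac{p^2}{p_0}=-\frac{\omega^2}2+2\nu-\frac{\nu^2}2\ge-\frac{\omega^2}2\Big(1-\frac\nu2\Big)^2 .
\]
Hence $\re(p_0/p^2)=\omega^2|p|^{-4}\re(p^2/p_0)\ge-2$ by \eqref{pb}. Truncate the input after time $K$ and apply Parseval's identity. Together with $\|g^k\|^2\le\alpha\langle g^k,e^k\rangle$, this gives
\[
G_K^2/\alpha\le\sum_{k\le K}\langle g^k,e^k\rangle\le2G_K^2+CE_0G_K+\tfrac12E_0^2 .
\]
So $G_K\le CE_0$ for all $K$. Finally, $\|e^k\|\le\|g^k\|/m$ and $v^k=We^k-e^{k+1}$.
\end{proof}

\section{Convergence results}

For the constant step-size $\dmax$, the sum $(e^{k+1}-We^k)+v^k$ vanishes. For variable step-sizes its norm is at most $\eps\|v^k\|$. The following lemma bounds the corresponding sum from below.

\begin{lemma}\label{key}
Let A1--A3 hold. Let $e,b\in\ell^2$, $g^k=\nabla\Phi(e^k)$, $a^k=e^{k+1}-We^k$, and $b^{k+1}-Wb^k=g^{k+1}-g^k$ for all $k\in\mathbb Z$. Then $\|a+b\|_2\ge\rho\|b\|_2$ in each of the following cases:
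\begin{enumerate}
\item[(i)] $\alpha\le\gamma/16$ and $\rho=1$;
\item[(ii)] $\alpha\le1/12$ and $0<\rho\le\min\{1,\Xi\}/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use an orthonormal eigenbasis of $W$. Each scalar component satisfies $\hat e=\hat a/p$ and $\hat g=p\hat b/p_0$. Given a multiplier $M$, put
\[
U=\frac{M\bar p}{2\bar p_0\,p},\qquad A=\frac{m\re M}{2|p|^2},\qquad B=\frac{|p|^2\re M}{2\alpha\omega^2}.
\]
Subtracting this component of the integrand in \eqref{zfineq} from $|\hat a+\hat b|^2-\rho^2|\hat b|^2$ leaves
\[
(1+A)|\hat a|^2+(1-\rho^2+B)|\hat b|^2+2\re\big((1-U)\,\hat b^*\hat a\big).
\]
By Lemma~\ref{zflemma} it is enough that this form be nonnegative. We therefore look for a multiplier such that, for all $t\in(0,\pi]$ and $\nu\in\{0\}\cup[\gamma,1]$,
\begin{equation}\label{fdi}
|1-U|^2\le(1+A)(1-\rho^2+B).
\end{equation}

\emph{Case (i).} Take $M=2(1-z^{-1})+\omega^2/(8\alpha)$. This is a multiplier because $\omega^2=(1-z)+(1-z^{-1})$. We have $U=(-1+p_0/(16\alpha))\bar p/p$ and $\sqrt B\ge|p|/(4\alpha)$. If $\nu=0$, then $|1-U|=\omega(1+1/(16\alpha))\le|p|/(4\alpha)$. If $\nu\ge\gamma\ge16\alpha$, then \eqref{pb} gives $|1-U|\le2+\omega/(16\alpha)\le|p|/(4\alpha)$. So \eqref{fdi} holds.

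\emph{Case (ii): the multiplier.} If $\rho\le(\gamma/\alpha)^{1/2}/20$, set $\omega_1=0$. Otherwise $\rho\le\kappa^{-1/4}/20$, and we set $\omega_1=700\rho^3\alpha$. Define
\[
M=2\rho\omega+4\ii\rho^2\psi\sin t,\qquad\psi=\frac{\omega^2-\omega_1^2}{\omega^2+\omega_1^2}.
\]
The Fourier series of $|\sin(t/2)|$ gives $c_l'=16\rho/(\pi(4l^2-1))\ge\rho/l^2$ in \eqref{mult}. If $\omega_1>0$, write $\omega_1^2=(1-r)^2/r$ with $r\in(0,1)$. Then
\[
\psi\sin t=\sin t-2\sum_{l\ge1}(1-r)^2r^{l-1}\sin lt .
\]
Here $(1-r)^2r^{l-1}\le l^{-2}$, because $l\,r^{(l-1)/2}\le1+r+\dots+r^{l-1}\le1/(1-r)$. Thus $|c_l''|\le8\rho^2/l^2\le c_l'$, which is also true when $\omega_1=0$. So $M$ is a multiplier.

\emph{Case (ii): reduction.} Let $\chi=2\rho^2\psi\cos(t/2)$, so that $M=2\omega(\rho+\ii\chi)$. By \eqref{p} and $p_0=\ii\omega z^{1/2}$,
\[
U=\ii(\rho+\ii\chi)\exp(-2\ii\varphi)\,z^{-1/2},\qquad A=\frac{\rho m\omega}{|p|^2},\qquad B=\frac{\rho|p|^2}{\alpha\omega}\ge3\rho\omega .
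\]
We have $|U|^2\le1.01\rho^2$ and $|z^{-1/2}-1|\le\omega/\sqrt2$. Hence
\[
-2\re U\le-2\rho\sin2\varphi+2\chi\cos2\varphi+B/2 .
\]
Inequality \eqref{fdi} follows from $\rho^2+|U|^2-2\re U\le B+A/2$. It is therefore enough to prove
\begin{equation}\label{goal}
\rho\big(2.01+4\psi\cos\tfrac t2\cos2\varphi\big)\le2\sin2\varphi+\frac{|p|^2}{2\alpha\omega}+\frac{m\omega}{2|p|^2}.
\end{equation}

\emph{Case (ii): proof of \eqref{goal}.} The left side is less than $7\rho$, and the three terms on the right are nonnegative. We may thus assume that
\begin{equation}\label{three}
2\sin2\varphi<7\rho,\qquad|p|^2<14\rho\alpha\omega,\qquad m\omega<14\rho|p|^2 .
\end{equation}
The first inequality gives $|\cos2\varphi|>0.98$. The second and \eqref{pb} give $\omega<56\rho\alpha<1/4$, so $\cos(t/2)>0.99$. We show that $|\psi|\ge3/5$ and that $\psi$ and $\cos2\varphi$ have opposite signs. The left side of \eqref{goal} is then negative, which finishes the proof.

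Suppose $\varphi\le\pi/4$. Then $\nu>0$ and $\sin2\varphi\ge\sqrt2\sin\varphi\ge\omega/(\sqrt2|p|)$. The first inequality in \eqref{three} gives $\omega<5\rho|p|$, and the second then gives
\[
\gamma\le|p|<70\rho^2\alpha,\qquad\omega<350\rho^3\alpha .
\]
The bound on $\gamma$ excludes the choice $\omega_1=0$. Hence $\omega<\omega_1/2$ and $\psi\le-3/5$.

Suppose $\varphi>\pi/4$. If $\omega_1=0$, then $\psi=1$. Otherwise $m=\alpha/\kappa\ge20^4\rho^4\alpha$. Since $|p|\sin\varphi\le\omega$, we have $|p|^2\le2\omega^2$. The third inequality in \eqref{three} gives $\omega>m/(28\rho)\ge2\omega_1$, so $\psi\ge3/5$.
\end{proof}

The theorem below allows any dependence of the step-sizes on the node, the iteration and the iterates. In particular it covers DSG.

\begin{te}\label{main}
Suppose that A1--A3 hold and that either
\[
\mbox{(a)}\ \ \alpha\le\gamma/16,\qquad\mbox{or}\qquad\mbox{(b)}\ \ \alpha\le1/12\ \mbox{ and }\ \eps<\Xi/80 .
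\]
Then, for every $x^0$ and all $d_i^k\in[\dmin,\dmax]$, the sequence $\{x^k\}$ generated by \eqref{gt} converges R-linearly to $x^*$.
\end{te}

\begin{proof}
If (a) holds, take $\rho=1$. Otherwise $\Xi<4$, and we take $\rho=\Xi/80$. In both cases Lemma~\ref{key} applies and $\eps<\rho$.

Regard the step-sizes used in the run as a fixed sequence. Assume first that $\Theta_k=I$ for all $k\ge K$. By Lemma~\ref{const}, the sequences $e$, $v$ and the sequence $b$ in \eqref{b} belong to $\ell^2$. With $a$ as in Lemma~\ref{key},
\[
a^k+b^k=(I-\Theta_k)v^k+(b^k-v^k),\qquad k\ge0,
\]
while $a^{-1}+b^{-1}=e^0$ and all earlier terms vanish. Therefore
\[
\rho\|b\|_2\le\|a+b\|_2\le\eps\|b\|_2+CE_0 .
\]
So $\|v\|_2\le CE_0$, with $C$ independent of $K$. Since $\|W-J\|<1$, the first equation in \eqref{err} gives $\|(I-J)e\|_2\le CE_0$. Strong convexity and $Jg^k=Jv^k$ give
\[
m\|Je^k\|\le\|J\nabla\Phi(Je^k)\|\le\|v^k\|+\alpha\|(I-J)e^k\| .
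\]
Thus \eqref{sum} holds. For a general sequence, replace $\Theta_k$ by $I$ for $k\ge K$. This leaves $E_0,\dots,E_K$ unchanged, and letting $K\to\infty$ proves \eqref{sum}.
\end{proof}

\section{Divergence examples}

This section shows that conditions (b) and (a) of Theorem~\ref{main} have the right order. The constants in the statements are absolute.

\subsection{A common periodic step-size}

In the first example one node has a much larger curvature than the others. The method then has a weakly damped oscillation, which we amplify by changing the step-size every quarter of its period.

\begin{te}\label{periodic}
There is a constant $C_0\ge1$ with the following property. Let $n\ge2$, $\alpha\le1$ and $\eps\ge C_0/\sqrt n$. There exist scalar quadratic costs and weights on $n$ nodes satisfying A1--A3 with $\kappa=n^2$ and $\gamma=\alpha/n$, a point $x^0$, and a periodic step-size in $[\dmin,\dmax]$, common to all nodes, for which the iterates \eqref{gt} are unbounded.
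\end{te}

\begin{proof}
Let $\delta=n^{-1/2}$ and $\Omega=\alpha\delta^3$. Since $\eps<1$, we have $\delta<1/C_0$, so $\delta$ may be assumed small. Take $W=I-\alpha\delta^2(I-J)$ and curvatures $h_1=L$ and $h_i=L\delta^4$ for $i\ge2$. The states in which nodes $2,\dots,n$ agree and $Jv=Jg$ are parametrized by $w=(\xi,\zeta,\eta)$:
\[
e_i=\xi,\quad v_i=\Omega(\zeta+\delta\xi)\quad(i\ge2),\qquad e_1=\delta^2\eta+\delta(1-\delta^2)\zeta,\quad v_1=\alpha\delta^2\eta .
\]
One step of \eqref{err} with $\Theta_k=\theta I$, $\theta\in[1/2,1]$, reads
\begin{align*}
\xi^+&=\xi+\Omega\,[\delta(e_1-\xi)-\theta(\zeta+\delta\xi)],\\
\zeta^+&=\zeta+\Omega\,[\eta-\delta(\zeta+\delta\xi)],\\
\eta^+&=\eta+\alpha\,[(1-\delta^2)(\xi-e_1+\delta^3(\zeta+\delta\xi)-\delta^2\eta)-\theta\eta].
\end{align*}
Put $Z=\xi+\ii\theta\zeta$ and $V=\xi-\theta\eta$. With absolute constants in $O(\cdot)$,
\[
Z^+=(1+\ii\Omega)Z-\ii\Omega V+\Omega\,O(\delta\|w\|),\qquad V^+=(1-\alpha\theta)V+\alpha\,O(\delta\|w\|).
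\]

Keep $\theta$ fixed for $T=\lfloor\pi/(2\Omega)\rfloor$ steps, and let $\bar w=\max_{k\le T}\|w^k\|$. For $k\le T$ we obtain $|V^k|\le(1-\alpha/2)^k|V^0|+O(\delta\bar w)$, and so $\Omega\sum_{k<T}|V^k|=O(\delta\bar w)$. Since $|1+\ii\Omega|^T=O(1)$, it follows that
\[
Z^k=(1+\ii\Omega)^kZ^0+O(\delta\bar w).
\]
For small $\delta$ these bounds imply $\bar w=O(\|w^0\|)$. Moreover, $(1+\ii\Omega)^T=\ii+O(\Omega)$ and $(1-\alpha/2)^T=O(\delta)$. Up to an error $O(\delta\|w^0\|)$, the $T$ steps therefore act as
\[
(\xi,\zeta,\eta)\mapsto(-\theta\zeta,\ \xi/\theta,\ -\zeta).
\]

Let $\theta_0=\max\{1-\eps,1/2\}$. One period consists of $T$ steps with $\theta=\theta_0$ followed by $T$ steps with $\theta=1$. It maps $w$ to
\[
w'=-(\xi/\theta_0,\ \theta_0\zeta,\ \xi/\theta_0)+O(\delta\|w\|).
\]
Consider the cone $|\zeta|\le|\xi|$, $|\eta|\le2|\xi|$. We have $1-\theta_0\ge\eps/2\ge C_0\delta/2$. So, if $C_0$ is large, each coordinate of the error is at most $(1-\theta_0)|\xi|/2$ on this cone. Then $w'$ lies in the cone and $|\xi'|\ge(1+\eps/4)|\xi|$. Start from $w=(1,0,1)$, with the linear terms \eqref{lin}.
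\end{proof}

Let $\eps^*(\alpha,\gamma,\kappa)$ be the supremum of those $\eps\in[0,1)$ for which \eqref{gt} converges for all initial points and all step-sizes within the safeguards, on every problem that satisfies A1--A3 with the given $\alpha$ and $\kappa$ and has spectral gap at least $\gamma$.

\begin{cor}
If $\alpha\le1/12$, then $\min\{1,\Xi/80\}\le\eps^*(\alpha,\gamma,\kappa)\le\min\{1,2C_0\Xi\}$.
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{main}. If $2C_0\Xi\le\eps<1$, take $n=\lfloor\Xi^{-2}\rfloor\ge4$. Then $n^2\le\kappa$, $\alpha/n\ge\gamma$ and $\eps\ge C_0/\sqrt n$, so Theorem~\ref{periodic} applies.
\end{proof}

\subsection{The spectral rule}

We now let rule \eqref{dsg} choose the step-sizes. On a ring of four nodes the rule can sustain a pattern in which one shortened step circulates forever. The increments of the nodes attached to the ring then alternate in sign, and the rule holds these nodes at $\dmin$. A second group of nodes, with small curvature, stays at $\dmax$. This imbalance between the two groups makes gradient tracking unstable.

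\begin{te}\label{rule}
There exist constants $n$, $C_1$ and $\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $\dmax\ge C_1\dmin$. There exist quadratic costs on $\mathbb R^2$ and weights on $n$ nodes satisfying A1--A3 with
\[
1-\lambda_2=\gamma,\qquad L/\mu\le C_1,\qquad L\dmax\le C_1\gamma,
\]
a point $x^0\neq x^*$, and initial step-sizes in $[\dmin,\dmax]$, for which the DSG method \eqref{gt}--\eqref{dsg} has $s_i^k\ne0$ for all $i,k$ and
\[
\|x^k-x^*\|=\varrho^k\|x^0-x^*\|\qquad\mbox{for some }\varrho>1 .
\]
\end{te}

\begin{proof}
We will choose first a large integer $N$, then $\kappa$ and $\gamma_0$. Put $\ell=N^{-1/4}$, $R=N^2/25$ and $\tau=\dmin/\dmax$. Assume $\tau\le N^{-2}$.

\emph{Step 1: network and costs.} There are two groups $P$ and $Q$, each with $2N+4$ nodes. The group $P$ consists of ring nodes $0,1,2,3$, indexed modulo 4, and two sets $B_0,B_1$ of $N$ nodes each. Let $W_0$ be the symmetric stochastic matrix with weight $(1-2\ell)/4$ between consecutive ring nodes, weight $\ell/N$ between ring node $i$ and each node of $B_{i\bmod2}$, and no other off-diagonal entries. The Laplacians of these two sets of links have norms $1-2\ell$ and $(N+2)\ell/N\le2\ell$. Hence $W_0\succeq0$, and
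\[
W=(1-\gamma)W_0+\gamma J
\]
satisfies A2 and A3 with spectral gap $\gamma$.

Let $L=\gamma R/\dmax$. Take $f_i(y)=h_i\|y\|^2/2+c_i^Ty$, with $h_i=L$ on $P$ and $h_i=L/\kappa$ on $Q$, and put $H=\mathrm{diag}(h_i/L)$. We identify $\mathbb R^2$ with $\mathbb C$ and work with vectors in $\mathbb C^n$ that are constant on each of $B_0$, $B_1$ and $Q$.

Let $\1_i$ be the unit vector of ring node $i$. Let $S$ be a permutation matrix with $S\1_i=\1_{i+1}$ that exchanges $B_0$ and $B_1$ and fixes $Q$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on $P$ and on $Q$. Both $S$ and $\Pi$ commute with $W_0$, $W$ and $H$, and $S\Pi=\Pi S=\Pi$. On $\ker\Pi$ we have $\|W_0\|<1$, so $S-W_0$ is invertible there.

\emph{Step 2: a periodic candidate.} For $\theta\in[0.74,0.76]$, let $\Theta$ be diagonal with entry $\theta$ at node 0, entries $\tau$ on $B_0\cup B_1$, and entries 1 elsewhere. Prescribe $\Theta_k=S^k\Theta S^{-k}$ for the moment. Then
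\begin{equation}\label{orbit}
e^k=z^kS^kx,\qquad v^k=\gamma R\,z^kS^ky\qquad(z\in\mathbb C)
\end{equation}
solves the two recursions in \eqref{err} if $(x,y)$ is an eigenvector, with eigenvalue $z$, of the linear map
\[
\mathcal A(x,y)=\big(S^{-1}x^+,\ S^{-1}(Wy+H(x^+-x))\big),\qquad x^+=Wx-\gamma R\,\Theta y .
\]

Write $\mathcal A=\mathcal A_0+\gamma\mathcal A_1$. The map $\mathcal A_0$ is the identity on the range of $\Pi\oplus\Pi$. It preserves the kernel, where it is block triangular with spectral radius less than one. Let $K$ be the compression of $\mathcal A_1$ to the range. In terms of the values of $x$ and $y$ on $P$ and $Q$, the map $K$ is
\begin{align*}
X_P'&=\tfrac12(X_Q-X_P)-qY_P,&Y_P'&=\tfrac12(Y_Q-Y_P)+X_P',\\
X_Q'&=\tfrac12(X_P-X_Q)-RY_Q,&Y_Q'&=\tfrac12(Y_P-Y_Q)+\kappa^{-1}X_Q',
\end{align*}
where $q=R(3+\theta+2N\tau)/(2N+4)$. For large $N$ we have $N/25\le q\le2N/25$. This bound and all limits below are uniform over the compact set of $(\theta,\tau)\in[0.74,0.76]\times[0,N^{-2}]$.

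\emph{Step 3: the candidate grows.} At $\kappa^{-1}=0$ the characteristic polynomial of $K$ is $\lambda\,\mathcal C(\lambda)$, where
\[
\mathcal C(\lambda)=\lambda^3+(2+q)\lambda^2+(1+q)\lambda+(q+R)/4 .
\]
For large $N$, $\mathcal C(-2-q)=(q+R)/4-(1+q)(2+q)>0$. So $\mathcal C$ has a real root below $-2-q$, and the other two roots have a positive sum. As $\mathcal C$ has no positive root, these two form a non-real conjugate pair. Let $\lambda$ be the one in the upper half-plane. It is a simple eigenvalue of $K$ with $\re\lambda>0$, and the product of the roots gives $|\lambda|^2\le(q+R)/(4(2+q))=O(N)$. Its eigenvector is
\[
Y_P=1,\quad Y_Q=\frac1{2\lambda+1},\quad X_P=\frac{2(\lambda+1)}{2\lambda+1},\quad X_Q=\frac{2(\lambda+1-R)}{(2\lambda+1)^2}.
\]
In particular, $|X_P|\le2$ and $X_Q\ne0$.

For fixed $N$ we apply first order perturbation theory \cite{kato}. Put $z=1+\gamma\lambda'$ in the eigenvalue equation for $\mathcal A$. Its kernel part expresses the kernel component of $(x,y)$ as an $O(\gamma)$ linear function of the range component. Its range part, divided by $\gamma$, says that $K+O(\gamma)-\lambda'I$ annihilates the range component. The $O(\gamma)$ terms are smooth in $\lambda'$ and in all parameters. Since $\lambda$ is simple, the implicit function theorem gives a solution $(\lambda',x,y)$, normalized so that $y$ has mean 1 on $P$, which is continuous in $(\gamma,\kappa^{-1},\theta,\tau)$. As $(\gamma,\kappa^{-1})\to0$, it tends to $\lambda$ and the eigenvector above. Hence $|z|>1$ for small $\gamma>0$ and $\kappa^{-1}$.

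Along \eqref{orbit}, the quantity $J(v^k-g^k)$ is constant and is also proportional to $z^k$. So it vanishes. With the linear terms \eqref{lin}, the sequence \eqref{orbit} is thus a run of \eqref{gt}, and $\|e^k\|=|z|^k\|e^0\|$. It remains to choose $\theta$ so that rule \eqref{dsg} produces the prescribed step-sizes.

\emph{Step 4: the increments.} We have
\[
s^k=\gamma R(1-\theta)\,z^kS^k\tilde s,\qquad\tilde s=\frac{(zS-I)x}{\gamma R(1-\theta)}.
\]
Let $(\gamma,\kappa^{-1})\to0$. Then $\Pi\tilde s$ tends to a nonzero constant on $Q$, and on $P$ it tends to
\[
\beta=\frac{\lambda X_P}{R(1-\theta)}=O(N^{-3/2}).
\]
From $(zS-W)x=-\gamma R\,\Theta y$ we get
\[
(zS-W)(I-\Pi)\tilde s=-\frac{(zS-I)(I-\Pi)\Theta y}{1-\theta}\longrightarrow\1_1-\1_0 .
\]
So $(I-\Pi)\tilde s$ tends to the unique $j\in\ker\Pi$ with
\begin{equation}\label{j}
(S-W_0)j=\1_1-\1_0 .
\end{equation}

We compute $j$ for large $N$. Applying $I+S+S^2+S^3$ to \eqref{j} shows that $(I+S+S^2+S^3)j$ is fixed by $W_0$, and hence is zero. So $j_0+j_1+j_2+j_3=0$, and $j$ takes opposite values $j_B$ and $-j_B$ on $B_0$ and $B_1$. On $B_0$, equation \eqref{j} gives
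\[
j_B=-\frac{\ell(j_0+j_2)}{2(N-\ell)} .
\]
On the ring it gives
\[
j_{i-1}-\tfrac12j_i-\tfrac14(j_{i-1}+j_{i+1})=(\1_1-\1_0)_i+O\big(\ell\max_{0\le i'\le3}|j_{i'}|\big).
\]
The operator on the left is invertible on vectors with zero sum. Solving, we find
\[
(j_0,j_1,j_2,j_3)=\tfrac1{10}(11,-3,-1,-7)+O(\ell),\qquad|j_B|=(\tfrac12+o(1))N^{-5/4}.
\]
Thus $\beta/j_i\to0$ as $N\to\infty$, at every node of $P$. By \eqref{j}, $(I-W_0)j=j-Sj+\1_1-\1_0$. This vector equals $\frac1{10}(8,-4,2,-6)+O(\ell)$ on the ring and $2j$ on $B_0\cup B_1$.

\emph{Step 5: the rule reproduces the pattern.} At $k=0$ the second quotient in \eqref{dsg} is
\[
r_i=\re\frac{((I-W)\tilde s)_i}{\tilde s_i}.
\]
As $(\gamma,\kappa^{-1})\to0$, it tends to $\re[((I-W_0)j)_i/(j_i+\beta)]$ on $P$ and to 0 on $Q$. By Step 4 we can fix $N$, and then $\kappa$ and $\gamma_0\le10^{-3}/R$, so that the following holds for all $0<\gamma\le\gamma_0$ and all $\theta,\tau$. We have $|z|>1$, every $\tilde s_i$ is nonzero, and $r_i$ is within $0.002$ of the value in the table.
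\[
\begin{array}{c|cccccc}
\mbox{node }i&0&1&2&3&B_0\cup B_1&Q\\\hline
r_i&8/11&4/3&-2&6/7&2&0\\
(\Theta_0)_{ii}&\theta&1&1&1&\tau&1\\
(\Theta_1)_{ii}&1&\theta&1&1&\tau&1
\end{array}
\]
Multiplied by $\dmax$, rule \eqref{dsg} at $k=0$ requires
\begin{equation}\label{check}
\frac1{(\Theta_1)_{ii}}=\mathcal P_{[1,1/\tau]}\Big\{\dmax h_i+\frac{r_i}{(\Theta_0)_{ii}}\Big\},
\end{equation}
where $0<\dmax h_i\le\gamma R\le10^{-3}$. At nodes $0,2,3$ and on $Q$, the argument of $\mathcal P$ is less than 1. On $B_0\cup B_1$ it exceeds $1/\tau$. So \eqref{check} holds at these nodes for every $\theta\in[0.74,0.76]$. At node 1 the argument is a continuous function of $\theta$ with values in $[1.33,1.34]$. Since $1/0.76<1.33$ and $1/0.74>1.34$, it equals $1/\theta$ for some $\theta$. Fix this $\theta$.

The quotients in \eqref{dsg} do not change when $s^k$ is multiplied by a nonzero complex number, and $S$ commutes with $W$ and $H$. Hence the rule at iteration $k$ is \eqref{check} with the nodes permuted by $S^k$. By induction, \eqref{orbit} is the run of DSG with initial step-sizes $\dmax\Theta$. The theorem follows with $n=4N+8$, $\varrho=|z|$ and $C_1=\max\{N^2,\kappa\}$.
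\end{proof}

Let $\alpha^*(\gamma)$ be the supremum of those $\alpha$ for which DSG converges whenever A1--A3 hold, the spectral gap is at least $\gamma$ and $L\dmax\le\alpha$, for every $\dmin>0$ and all initial data. Theorems~\ref{main}(a) and~\ref{rule} give the following.

\begin{cor}
For $0<\gamma\le\gamma_0$ we have $\gamma/16\le\alpha^*(\gamma)\le C_1\gamma$.
\end{cor}

In the example $L\dmax\le10^{-3}$, so by Lemma~\ref{const} every common constant step-size in $[\dmin,\dmax]$ converges. The divergence is caused by the rule. The theorem allows $\dmin=10^{-8}$, since only the ratio of the safeguards is restricted. So the convergence observed in \cite{dsg} for $\dmax<100/L$ does not hold in general, and no smaller positive constant in place of 100 restores it.

\section{Conclusion}

For strongly convex smooth costs and positive semi-definite weights, we have found the order of the admissible safeguards in two settings. With an unrestricted lower safeguard and a small spectral gap, the largest safe value of $\dmax$ for DSG has order $\gamma/L$. For arbitrary step-sizes with $\dmax\le1/(12L)$, the largest safe relative width has order $\min\{1,(\mu/L)^{1/4}+(\gamma/(L\dmax))^{1/2}\}$.

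Both are worst-case statements, and they are consistent with the good behaviour reported in \cite{dsg,mjk} on random instances. The constants have not been optimized, and those in Theorem~\ref{rule} are large. That theorem uses specially chosen initial points and step-sizes; we do not claim that divergence persists on an open set of initial data. It also remains open whether the spectral rule itself can diverge with safeguards as narrow as those of Theorem~\ref{periodic}.

\end{document}
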